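\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\para}[1]{\paragraph{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Qbar}{\overline{Q}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sig}{sig}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

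\title{Stability and Optimal Queue Length for\\Contextual Queueing Bandits with Arbitrary Routing Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual queueing bandits, a scheduler learns which server suits which job while the jobs wait. Existing guarantees rely on a parametric model of the service rates. We allow arbitrary contexts and rates, and assume only that some rule in a known class $\cH$ routes the jobs with slack. For every class $\cH$, we determine whether the queue can be stabilized and how long it must be. A throughput-optimal scheduler exists if and only if $\cH$ has no infinite Vapnik--Chervonenkis--Littlestone (VCL) tree of growing width. For a fixed number of servers, a fixed arrival rate $\lambda$, and small slack $\eps$, the optimal worst-case long-run queue length is
\[
\frac{\lambda(1-\lambda)}{\eps}+\Theta\!\left(\frac{\mathrm{VCL}(\cH)}{\eps^2}\right).
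\]
The first term is the optimum when the rates are known. Thus learning either costs nothing in the long run or permanently changes the heavy-traffic scaling. Our schedulers use the waiting jobs as unlabeled data, which lets them stabilize classes that admit no online learner with sublinear regret. For the $d$-dimensional logistic model with adversarial contexts and no bound on the parameters, we show that the minimax queue length regret is $\Theta(d/\eps^2)$ at every large horizon.
\end{abstract}

\section{Introduction}

Many service systems decide where to send a job by looking at its features. A platform may choose a language model for a query, a machine for a task, or an agent for a customer. The router is usually drawn from a class such as linear scores or neural networks, and it must be trained on the outcomes of its own decisions. Each wrong decision wastes capacity and delays the other jobs.

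\citet{bae2026queue} formalized this problem as \emph{contextual queueing bandits}. For logistic service rates, they proved queue length regret $\widetilde\cO(T^{-1/4})$ with i.i.d.\ contexts and $\cO(\log^2T)$ with adversarial contexts. The i.i.d.\ rate has since been improved to the optimal $\widetilde\cO(T^{-1/2})$ \citep{bae2026rate,bae2026anytime}. These results require the model to be correct, and their constants are exponential in the norm of its parameters. They leave a basic question open: \emph{which classes of routing rules can be learned while keeping the queue stable, and how much queueing does the learning require?}

One might expect the answer to be the classes that admit a no-regret bandit algorithm. That would exclude even thresholds on an interval \citep{littlestone1988}. However, the model of \citet{bae2026queue} has a feature that bandits lack: the scheduler sees the context of every waiting job. When learning goes badly the backlog grows, and the scheduler sees more of its future inputs. We show that this feedback changes what is learnable, and we answer the question for every class. Our contributions are as follows; see also Table~\ref{tab:main}.

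\begin{itemize}
\item We characterize throughput optimality (Theorem~\ref{thm:stable}). If $\cH$ has no \emph{growing tree}, then CQB-Gate stabilizes every job sequence that some rule in $\cH$ serves with capacity slack. It needs neither the arrival rate nor the slack. If $\cH$ has a growing tree, then every scheduler has linear backlog at infinitely many times on some such sequence.

\item We determine the optimal long-run queue length under job-wise slack $\eps$ (Theorem~\ref{thm:law}). It exceeds the optimum for known rates by $\Theta(v/\eps^2)$, where $v$ is the VCL dimension of $\cH$ and the constants do not depend on $\cH$. This covers $v=0$, where the excess is exactly zero, and $v=\infty$. For $v\ge1$, a queue of order $\eps^{-2}$ is needed however long the system runs.

\item We bound the queue length at every time by $\cO(N/\eps^2)$, where $N$ is the Natarajan dimension (Theorem~\ref{thm:anytime}). In the logistic model with adversarial contexts, this gives regret $\cO(d/\eps^2)$, compared with $\cO(d^2\log^2(T)/\eps^{1.5}+d\log(T)/\eps^2)$ in \citet{bae2026queue}. Our bound does not depend on the parameter norm, and it is optimal among bounds with this property (Corollary~\ref{cor:logistic}).
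\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Class $\cH$ & Long-run queue length & Example\\
\midrule
$v=0$ & exactly $\lambda(1-\lambda)/\eps$ in the worst case & finite classes\\
$1\le v<\infty$ & $\Theta(v/\eps^2)$ in the worst case & linear routers\\
$v=\infty$, no growing tree & finite on each instance, no uniform bound & see Appendix~\ref{app:disc}\\
growing tree & infinite on some instance & all decision trees on $\R$\\
\bottomrule
\end{tabular}
\caption{The four possible behaviors, for fixed $K$ and $\lambda$ and small slack $\eps$.}
\label{tab:main}
\end{table}

\section{Related Work}

\para{Queueing Bandits}
Queue length regret goes back to \citet{krishnasamy2016}. Without contexts, the cost of learning fixed service rates is transient \citep{stahlbuhk2021,freund2023}. The same holds for logistic rates with i.i.d.\ contexts \citep{bae2026queue,bae2026rate,bae2026anytime}. The last of these papers allows capacity slack. It also proves a lower bound containing a factor $\eps^{-2}$, which, unlike ours, vanishes as $T$ grows. \citet{walton2021} bound queue length regret when a perceptron classifies the jobs, using its mistake bound. Weighting a learner's rewards by queue lengths, as we do in Section~\ref{sec:law}, is an established device; see \citet{huang2024}. We know of no earlier characterization of stability or queue length for general routing classes.

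\para{Transductive and Universal Learning}
Classes of finite VC dimension are learnable online when all inputs are given in advance \citep{bendavid1997,kakade2005}. Lemma~\ref{lem:forecast} is a version of the random playout forecasters for that setting \citep{cesa2011,rakhlin2012,rakhlin2016}. VCL trees and the game behind Lemma~\ref{lem:cand} are due to \citet{bousquet2021}, and their multiclass form is due to \citet{kalavasis2022}. \citet{bousquet2023} introduced the VCL dimension to describe i.i.d.\ learning curves. We also use the random branch and Fatou argument of these works. Closest to Theorem~\ref{thm:stable}, \citet{hanneke2024} show that VCL trees govern online learning when labels are observed and the learner may depend on the input process. Our scheduler observes no labels and does not know the input sequence. It can look ahead only by delaying jobs.

\section{Problem Setting}\label{sec:setting}

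We use the dynamics of \citet{bae2026queue}, with one queue and $K\ge2$ servers. An \emph{instance} is an arbitrary fixed sequence $(x_j,\mu_j)_{j\ge1}$. The $j$th job has a context $x_j$ in a set $\cX$, revealed on arrival, and a hidden rate vector $\mu_j\in[0,1]^K$. Let $Q(t)$ be the number of jobs waiting at the start of round $t$, with $Q(1)=0$. The scheduler either idles, in which case $D(t)=0$, or selects a waiting job $j(t)$ and a server $k_t$. It then observes $D(t)\sim\mathrm{Bern}(\mu_{j(t)}(k_t))$, and the job leaves if $D(t)=1$. Independently, the next job arrives with indicator $A(t)\sim\mathrm{Bern}(\lambda)$, where $\lambda\in(0,1)$. Hence
\[
Q(t+1)=Q(t)-D(t)+A(t).
\]
Let $\cF_t$ be the history before round $t$. Schedulers may randomize. Each instance has finitely many histories of each length, so no measurability conditions are needed.

Queue length regret is $R_T=\E[Q(T)-Q^*(T)]$, where $Q^*$ belongs to the policy that knows the rates and always selects a pair of largest rate. The \emph{long-run queue length} is
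\[
\Qbar:=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[Q(t)],
\]
and the queue is \emph{stable} if $\Qbar<\infty$.

The scheduler knows a nonempty class $\cH$ of \emph{routing rules} $h:\cX\to[K]$. A \emph{node} of width $m$ is a list $u=(x_l,k_l^0,k_l^1)_{l\le m}$ of contexts and servers with $k_l^0\ne k_l^1$. A rule $h$ \emph{realizes} $(u,b)$, for $b\in\{0,1\}^m$, if $h(x_l)=k_l^{b_l}$ for all $l$. The \emph{Natarajan dimension} is the supremum of the widths of nodes for which every $b$ is realized.

An \emph{infinite tree} with widths $(m_i)_{i\ge1}$ assigns a node $u_i$ of width $m_i$ to each string $(b_1,\dots,b_{i-1})\in\prod_{s<i}\{0,1\}^{m_s}$. We require that, for every $(b_1,\dots,b_i)$, a single rule in $\cH$ realizes $(u_1,b_1),\dots,(u_i,b_i)$. A \emph{growing tree} is an infinite tree with $m_i=i$. The \emph{VCL dimension} $v=\mathrm{VCL}(\cH)$ is the supremum of the $m$ for which $\cH$ has an infinite tree of constant width $m$, with $v=0$ if there is none. It is at most the Natarajan dimension.

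Following \citet{bousquet2021}, we call a server sequence $y=(y_j)_{j\ge1}$ \emph{realizable} if, for every $n$, some $h\in\cH$ satisfies $h(x_j)=y_j$ for all $j\le n$. This includes $y_j=h(x_j)$ for a fixed rule $h$. We use two notions of slack.

\begin{assumption}[Job-wise slack]\label{ass:job}
Some realizable $y$ satisfies $\mu_j(y_j)\ge\tau:=\lambda+\eps$ for all $j$, where $\eps\in(0,1-\lambda]$.
\end{assumption}

\begin{assumption}[Capacity slack]\label{ass:cap}
There are a realizable $y$, $\tau>\lambda$, and $\mu_0>0$ such that $\mu_j(y_j)\ge\mu_0$ for all $j$ and $\sup_n n^{-1}\sum_{j\le n}W_j<\infty$, where $W_0=0$ and $W_j=(W_{j-1}+1/\mu_j(y_j)-1/\tau)^+$.
\end{assumption}

Assumption~\ref{ass:job} is the slack condition of \citet{bae2026queue} without the logistic model. Assumption~\ref{ass:cap} is weaker. It says that routing by $y$ would have finite mean fluid backlog at a slightly higher arrival rate. By the ergodic theorem, it holds almost surely for i.i.d.\ jobs if some rule has load below one and rates bounded away from zero. Neither assumption restricts the rates of the other servers.

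Write $\sigma^2:=\lambda(1-\lambda)$. If every rate equals $\tau$, a non-idling queue is a birth--death chain whose mean increases to $\sigma^2/\eps$, and idling only makes it longer. Under Assumption~\ref{ass:job}, this chain dominates $Q^*$. Therefore $\sigma^2/\eps$ is the optimal worst-case value of $\Qbar$ with known rates, and
\begin{equation}\label{eq:regret}
\E[Q(T)]-\sigma^2/\eps\le R_T\le\E[Q(T)].
\end{equation}

\section{Challenges and New Techniques}\label{sec:tech}

\para{Mistakes That Never Stop}
Earlier analyses show that few rounds have a large error in the departure rate. For a general class, an adversary can keep bisecting the set of plausible rules. The best server of each new job is then a fair coin given everything that came before. Only the contexts of \emph{later} jobs reveal it.

\para{The Backlog as Unlabeled Data}
With $n$ jobs waiting, the scheduler can restrict $\cH$ to their contexts and compete with a finite set $Y\subseteq[K]^n$. Given a scale $G$ and past gain vectors $g_1,\dots,g_{i-1}\in\R^K$, the \emph{forecaster} outputs the distribution $w_i$ of the $i$th coordinate of
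\begin{equation}\label{eq:forecast}
\widehat z\in\argmax_{z\in Y}\Big\{\sum_{l<i}g_l(z_l)+2G\sum_{l>i}\xi_l(z_l)\Big\},
\end{equation}
where the $\xi_l(k)$ are independent uniform signs and ties are broken in a fixed order.

\begin{lemma}\label{lem:forecast}
There is an absolute constant $C_0\ge3$ with the following property. Suppose $Y$ has Natarajan dimension at most $N$, and $\max_kg_i(k)-\min_kg_i(k)\le G$ for all $i$. Then, for all $m\le n$ and $z\in Y$,
\[
\sum_{i\le m}\big(g_i(z_i)-\ip{w_i}{g_i}\big)\le C_0G\sqrt{nN\log K}.
\]
\end{lemma}

A pass over the queue thus loses about $\sqrt{nN}$ departures to learning and gains $\eps n$ from the slack. These balance at $n\approx N/\eps^2$.

\para{Removing Exploration via a Target Rate}
Lemma~\ref{lem:forecast} needs full gain vectors, whereas we observe one server. Estimating the other rates by forced exploration would spoil the balance above. We do not estimate them. We always select the server with the largest weight, and we score the outcome against a target that the good server meets. Every other server gets gain zero.

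\begin{lemma}\label{lem:target}
Let $j(t)$ and a distribution $w_t$ on $[K]$ be $\cF_t$-measurable. Let $k_t$ be the smallest maximizer of $w_t$, let $Z_t$ be a bounded score observed in round $t$, and set
\begin{equation}\label{eq:gain}
g_t(k):=Z_t\,\ind{k=k_t}/w_t(k_t).
\end{equation}
Then $\ip{w_t}{g_t}=Z_t$ and $\max_kg_t(k)-\min_kg_t(k)\le K|Z_t|$. If $\E[Z_t\mid\cF_t]\ge0$ on the event $k_t=y_{j(t)}$, then $\E[g_t(y_{j(t)})\mid\cF_t]\ge0$.
\end{lemma}

\para{Reducing the Dimension via Candidates}
The Natarajan dimension can be infinite even when $v=0$. We replace $\cH$ by countably many candidates of small dimension, one of which is correct for the entire job sequence.

\begin{lemma}\label{lem:cand}
Suppose $\cH$ has no infinite tree with widths $(m_i)$. Then there are candidates $c=1,2,\dots$, with integers $j_c\ge0$ and $N_c\in\{m_i-1:i\ge1\}$, where $j_1=0$ and $N_1=m_1-1$, such that the following hold on every instance.
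\begin{itemize}
\item[(i)] For each finite set $B$ of jobs, $c$ specifies a nonempty set $Y_c(B)\subseteq[K]^B$ of Natarajan dimension at most $N_c$. It depends on the instance only through the contexts of the jobs in $B\cup[j_c]$.
\item[(ii)] For each realizable $y$, there is a $c$ such that $(y_j)_{j\in B}\in Y_c(B)$ for all finite $B$.
\end{itemize}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:tech}.

\section{Throughput Optimality for Contextual Queueing Bandits}\label{sec:stable}

\para{Idea and Outline}
For stability, it suffices to clear a large backlog almost as fast as the good rule would. A large batch can afford to test many candidates on a vanishing fraction of its jobs.

\para{Algorithm}
Algorithm~\ref{alg:gate} uses gated service: it completes the current batch before serving newer jobs. Its subroutine $\textsc{Serve}(j,k)$ tries job $j$ on server $k$ up to $r$ times, and then cycles through all servers until the job leaves. Let $S_j$ be the number of rounds this takes.

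\begin{algorithm}[t]
\caption{CQB-Gate}\label{alg:gate}
\begin{algorithmic}[1]
\State Take the candidates of Lemma~\ref{lem:cand} for the widths $m_i=i$
\Loop
\State Idle until the queue is nonempty; let $B$ be the set of waiting jobs
\State $n\gets|B|$,\quad $r\gets\lceil\log(n+1)\rceil$,\quad $Y\gets\bigcup\{Y_c(B):\max\{c,j_c,N_c\}\le r\}$
\State Independently mark each $j\in B$ with probability $n^{-1/3}$, and draw a uniform server $\kappa_j$
\State Run $\textsc{Serve}(j,\kappa_j)$ on each marked job \Comment{Exploration}
\State $\widehat s_j(k)\gets Kn^{1/3}S_j$ if $j$ is marked and $\kappa_j=k$, and $\widehat s_j(k)\gets0$ otherwise
\State $\widehat y\gets\argmin_{z\in Y}\sum_{j\in B}\widehat s_j(z_j)$
\State Run $\textsc{Serve}(j,\widehat y_j)$ on each unmarked job \Comment{Exploitation}
\EndLoop
\end{algorithmic}
\end{algorithm}

\para{Stability Analysis}
Write $\|X\|_2=\E[X^2]^{1/2}$ for a random variable $X$.

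\begin{lemma}\label{lem:clear}
Suppose $\cH$ has no growing tree and Assumption~\ref{ass:cap} holds. The time $S$ that CQB-Gate spends on a given batch $B$ of size $n$ satisfies $\|S\|_2\le\sum_{j\in B}1/\mu_j(y_j)+o(n)$, where the last term depends only on $n$ and the instance.
\end{lemma}

\begin{theorem}\label{thm:stable}
\emph{(a)} If $\cH$ has no growing tree, then CQB-Gate is stable for every $\lambda$ and every instance satisfying Assumption~\ref{ass:cap}.

\emph{(b)} If $\cH$ has a growing tree and $\eps\le\min\{\lambda^2/4,1-\lambda\}$, then every scheduler has an instance satisfying Assumption~\ref{ass:job} on which $\limsup_T\E[Q(T)]/T\ge\lambda^2/6$ and $\Qbar=\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
For (a), Lemma~\ref{lem:clear} makes the second moment of the batch size contract, up to a term controlled by $\sum_{j\in B}W_j$. For (b), we send the contexts of very wide nodes along a random branch. Half of the first attempts are then wasted. Appendix~\ref{app:stable} gives the full proof.
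\end{proof}

\begin{remark}\label{rem:hol}
Looking at the waiting jobs is essential. Suppose a scheduler serves jobs in arrival order and sees a context only when its job reaches the head of the line. Then the conclusion of (b) holds as soon as $v\ge1$. This includes linear routers in dimension two.
\end{remark}

\section{Optimal Queue Length in Heavy Traffic}\label{sec:law}

Define $V(\cH,\lambda,\eps):=\inf\sup\Qbar$. The infimum is over schedulers, which may know $\lambda$ and $\eps$, and the supremum is over instances satisfying Assumption~\ref{ass:job}.

\para{Idea and Outline}
We use the score $Z_t=Q(t)(D(t)-\tau)$, which is the error term in the drift of $Q(t)^2$. Each candidate runs its own forecaster, and these restart with each pass over the queue. The weights on the candidates never restart. As a result, the cost of finding the correct candidate disappears from the long-run average.

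\para{Algorithm}
Algorithm~\ref{alg:sweep} works in \emph{sweeps}. A sweep gives one attempt to each job that was waiting when it began. Failed jobs and new jobs wait for the next sweep. In idle rounds, scores and gains are zero.

\begin{algorithm}[t]
\caption{CQB-Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\State Take the candidates of Lemma~\ref{lem:cand} for the constant width $v+1$
\Loop
\State Idle until the queue is nonempty; let $B$ be the set of waiting jobs and $n\gets|B|$
\State For each $c$, start a forecaster with $G=2Kn$ on $Y_c(B)$, or on $[K]^B$ if fewer than $j_c$ jobs have arrived
\For{each $j\in B$ in order, with $t$ the current round}
\State Get the distribution $w_t^c$ for job $j$ from each forecaster $c$
\State $\eta_t\gets\big(K^2\sum_{s\le t}Q(s)^2\big)^{-1/2}$,\quad $p_t(c)\propto2^{-c}\exp\big(\eta_t\sum_{s<t}\ip{w_s^c}{g_s}\big)$
\State $w_t\gets\sum_cp_t(c)w_t^c$; match $j$ with $k_t=\argmax_kw_t(k)$
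\State $Z_t\gets Q(t)(D(t)-\tau)$; give the gain $g_t$ in \eqref{eq:gain} to every forecaster
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\para{Queue Length Analysis}
Let $F_T:=\sum_{t\le T}Q(t)$ and $\Lambda:=32C_0^2K^2v\log K$.

\begin{lemma}\label{lem:score}
Suppose $v<\infty$ and Assumption~\ref{ass:job} holds. There is a constant $C'$, depending on the instance but not on $T$, such that CQB-Sweep satisfies
\[
-\E\Big[\sum_{t\le T}Z_t\Big]\le\sqrt{\Lambda T\,\E[F_T]}+C'\big(\E[F_T]^{3/4}+1\big).
\]
\end{lemma}

For the lower bound, take an infinite tree of constant finite width $v\ge1$. Let $\eps\le2^{-15}\sigma^2$, and set
\[
m:=\lfloor2^{-19}\lambda\sigma^2/\eps^2\rfloor,\qquad n:=vm.
\]
Draw a branch $b=(b_{i,l})$ of independent fair bits, with nodes $u_i=(x_{i,l},k^0_{i,l},k^1_{i,l})_{l\le v}$. The jobs come in consecutive \emph{phases} of size $n$. Phase $i$ has $m$ jobs with context $x_{i,l}$ for each $l$, which we call \emph{cell} $(i,l)$. For these jobs, server $k_{i,l}^{b_{i,l}}$ has rate $\tau$. All other servers are \emph{wrong} and have rate $\tau-32\eps$. Every branch satisfies Assumption~\ref{ass:job}.

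\begin{lemma}\label{lem:lower}
For every scheduler: \emph{(i)} averaged over the branch, $\E[Q(T)]\ge n/1000$ for all $T\ge v/\eps^3$; \emph{(ii)} some branch has $\Qbar\ge n/64$.
\end{lemma}

\begin{theorem}\label{thm:law}
There are absolute constants $c_0,C_1>0$ such that, for every class $\cH$ with VCL dimension $v\in\{0,1,\dots,\infty\}$ and every $\eps\le c_0\lambda(1-\lambda)$,
\[
c_0\lambda^2(1-\lambda)\,\frac{v}{\eps^2}\;\le\;V(\cH,\lambda,\eps)-\frac{\lambda(1-\lambda)}{\eps}\;\le\;C_1K^2\log K\,\frac{v}{\eps^2}.
\]
For $v<\infty$, CQB-Sweep satisfies the upper bound for every $\eps\in(0,1-\lambda]$.
\end{theorem}

\begin{proof}[Proof sketch]
The drift of $Q(t)^2$ and Lemma~\ref{lem:score} give $\eps\Qbar\le\sigma^2+(\Lambda\Qbar)^{1/2}$. In the hard instance, a cell is too small for its service outcomes to identify its good server. Serving a phase before the next one arrives therefore wastes more capacity than the slack provides. A stable scheduler must hold back a constant fraction of the jobs until later contexts reveal how to route them. Appendix~\ref{app:law} gives the full proof.
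\end{proof}

\section{Horizon-Free Regret in Adversarial Contexts}\label{sec:anytime}

When the Natarajan dimension $N\ge1$ is finite, no candidates are needed, and we can bound the queue at every time.

\para{Algorithm}
CQB-Sweep$_0$ uses the same sweeps with a single forecaster on $Y=\{(h(x_j))_{j\in B}:h\in\cH\}$, with $G=2K$. It selects $k_t$ and $g_t$ as in Lemma~\ref{lem:target}. In a sweep of size $n$, its score is
\[
Z_t=D(t)-A(t)-\min\{1,\beta/\sqrt n\},\qquad\beta:=4C_0K\sqrt{N\log K}.
\]
The target becomes attainable once $n\ge\beta^2/\eps^2$, so the algorithm needs none of $\lambda$, $\eps$, and $T$.

\para{Regret Analysis}
Both results below are proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:anytime}
Under Assumption~\ref{ass:job}, CQB-Sweep$_0$ satisfies $R_T\le\E[Q(T)]\le CNK^2\log K/\eps^2$ for all $T$, where $C$ is absolute. This remains true if contexts and rates are chosen adaptively, provided a fixed $h\in\cH$ has rate at least $\lambda+\eps$ on every job.
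\end{theorem}

A \emph{logistic instance} has $x_j\in\R^d$ of norm at most one and $\mu_j(k)=\sig(x_j^\top\theta_k)$, where $\sig(z)=1/(1+e^{-z})$. We require $\max_k\mu_j(k)\ge\lambda+\eps$ and place no bound on $\theta_1,\dots,\theta_K$.

\begin{corollary}\label{cor:logistic}
There are absolute constants $c_1,C>0$ such that, for $d\ge3$, $\eps\le c_1\lambda(1-\lambda)$, and $T\ge d/\eps^3$,
\[
c_1\lambda^2(1-\lambda)\frac d{\eps^2}\;\le\;\inf_{\text{schedulers}}\ \sup_{\text{logistic instances}}R_T\;\le\;CK^3\log K\,\frac d{\eps^2}.
\]
The lower bound allows the scheduler to know $T$. CQB-Sweep$_0$ satisfies the upper bound for all $d$, $\eps$, and $T$.
\end{corollary}

\section{Conclusion}

We characterized the routing classes that a queue can learn from arbitrary job sequences. Growing trees are the only obstruction to stability, and the VCL dimension determines the long-run price of learning. Three questions remain: (i) the exact dependence on $K$ and $\lambda$, (ii) computationally efficient schedulers with the same guarantees, and (iii) the corresponding law for networks in which several servers work at once.

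\appendix

\section{Proofs for Section~\ref{sec:tech}}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:forecast}}

By scaling, assume $G=1$. Since $w_i$ depends only on earlier gains, we may set $g_i=0$ for $i>m$ and assume $m=n$. Define
\[
U_i:=\E\max_{z\in Y}\Big\{\sum_{l\le i}g_l(z_l)+2\sum_{l>i}\xi_l(z_l)\Big\}.
\]
Fix $i$ and the signs $\xi_l$ for $l>i$. Let $a_k$ be the maximum of the objective in \eqref{eq:forecast} over $z\in Y$ with $z_i=k$, or $-\infty$ if there is no such $z$. Let $k_1=\widehat z_i$, let $k_2$ maximize $a_k$ over $k\ne k_1$, and put $\Gamma=a_{k_1}-a_{k_2}\in[0,\infty]$. Then
\[
\max_k\{a_k+g_i(k)\}-g_i(k_1)\le a_{k_1}+(1-\Gamma)^+.
\]
On the other hand,
\[
\E_{\xi_i}\max_k\{a_k+2\xi_i(k)\}\ge a_{k_1}+\E_{\xi_i}\big(2\xi_i(k_2)-2\xi_i(k_1)-\Gamma\big)^+\ge a_{k_1}+\tfrac14(4-\Gamma)^+.
\]
Since $(1-\Gamma)^+\le\frac14(4-\Gamma)^+$, averaging over the fixed signs gives $U_i-\ip{w_i}{g_i}\le U_{i-1}$. Summing over $i$ bounds the left side of the lemma by $U_0$. This holds for every gain sequence, and hence also for adaptively chosen ones.

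If $N=0$, then $|Y|=1$ and $U_0=0$. Let $N\ge1$, and let $P\subseteq Y$ have pairwise Hamming distances at least $\delta n$, where $\delta\in(0,1]$. Put $a=\log|P|/N$ and suppose $a\ge1$. Sample $\ell=\lceil2\log|P|/\delta\rceil\le3aN/\delta$ independent uniform coordinates. They separate all pairs in $P$ with positive probability, because $\binom{|P|}2e^{-\delta\ell}<1$. By Lemma~\ref{lem:sauer}, $|P|\le(e\ell K^2/N)^N$. Thus
\[
a\le\log(3eK^2a/\delta)\le\log(3eK^2/\delta)+a/2.
\]
It follows that $\log|P|\le2N\log(3eK^2/\delta)$, which also holds if $a<1$. Identify $z$ with its indicator vector in $\R^{n\times K}$, so that squared Euclidean distance is twice the Hamming distance. Lemma~\ref{lem:conc}(i) gives
\[
U_0\le C\sqrt n\int_0^1\sqrt{N\log(3eK^2/s^2)}\,ds\le C_0\sqrt{nN\log K}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:target}}

The identity follows from \eqref{eq:gain}. The range bound holds because $w_t(k_t)\ge1/K$ and $g_t$ has at most one nonzero coordinate. Finally, $\E[g_t(y_{j(t)})\mid\cF_t]=\ind{k_t=y_{j(t)}}\,\E[Z_t\mid\cF_t]/w_t(k_t)\ge0$.\qed

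\subsection{Proof of Lemma~\ref{lem:cand}}

Consider the following game. In step $i$, Player I plays a node $u_i$ of width $m_i$, and Player II answers with $b_i\in\{0,1\}^{m_i}$. Player II wins if, at some finite step, no rule in $\cH$ realizes all pairs $(u_i,b_i)$ played so far. A winning strategy for Player I would be an infinite tree with widths $(m_i)$. By Lemma~\ref{lem:gs}, Player II therefore has a winning strategy $\phi$.

An \emph{indexed node} is a node with job indices in place of contexts. On a given instance, it becomes a node by substituting $x_j$ for $j$. An answer to an indexed node $(j_l,k_l^0,k_l^1)_l$ \emph{agrees} with a labeling $z$ if it selects the server $z_{j_l}$ for every $l$.

A candidate is a finite list of indexed nodes of widths $m_1,\dots,m_i$, with $i\ge0$. There are countably many such lists, and we number the empty list first. Let $j_c$ be the largest index in $c$, or $0$ if $c$ is empty, and let $N_c=m_{i+1}-1$. Define $Y_c(B)$ as the set of $z\in[K]^B$ with the following property: for every indexed node $u$ of width $m_{i+1}$ with indices in $B$, the answer of $\phi$ to $u$, played after $c$, does not agree with $z$. Every such node has a forbidden pattern, so $Y_c(B)$ has Natarajan dimension at most $N_c$. If it is empty, replace it by a fixed singleton. This proves (i).

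Let $y$ be realizable. Call $c$ \emph{faithful} if every answer of $\phi$ along $c$ agrees with $y$. The empty list is faithful. Suppose every faithful list had a faithful extension by one node. We would obtain an infinite play in which every answer agrees with $y$. Each finite part of this play is realized by a rule in $\cH$, so $\phi$ would lose. Hence some faithful $c$ has no faithful extension, and this $c$ satisfies (ii).\qed

\section{Proofs for Section~\ref{sec:stable}}\label{app:stable}

The queue starts empty and grows by at most one per round. Hence, under any scheduler,
\begin{equation}\label{eq:area}
Q(t)^2\le2\sum_{s\le t}Q(s).
\end{equation}
In this appendix, constants may depend on $K$, $\lambda$, and the instance, but not on the batch or on $T$.

\subsection{Proof of Lemma~\ref{lem:clear}}

The algorithm can form $Y$, since $j_c\le r\le n$ and at least $n$ jobs have arrived. The set $Y$ is nonempty because candidate $1$ is included. By Lemma~\ref{lem:sauer}, $|Y|\le r(1+nK^2)^r$, so $\log(2|Y|)=\cO(r^2)$.

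The duration of $\textsc{Serve}(j,k)$ is stochastically at most $r+K\,\mathrm{Geom}(\mu_0)$. Its subexponential norm is therefore $\cO(r)$. In particular, $\|S\|_2=\cO(nr)$, so we may assume that $n$ is large. By Lemma~\ref{lem:cand}(ii), we then have $(y_j)_{j\in B}\in Y$. The mean duration $s_j(k)$ of $\textsc{Serve}(j,k)$ satisfies
\begin{equation}\label{eq:serve}
s_j(y_j)\le1/\mu_j(y_j)+(1-\mu_0)^rK/\mu_0.
\end{equation}

For fixed $z\in Y$, the variables $\widehat s_j(z_j)$ are independent, with means $s_j(z_j)$ and subexponential norms $\cO(rn^{1/3})$. Let $\Delta=\max_{z\in Y}|\sum_{j\in B}(\widehat s_j(z_j)-s_j(z_j))|$. Lemma~\ref{lem:conc}(ii), a union bound, and integration of the tail give
\[
\|\Delta\|_2=\cO\big(rn^{1/3}(r\sqrt n+r^2)\big)=o(n).
\]

The exploration time is a sum of $n$ independent variables with means $\cO(rn^{-1/3})$ and variances $\cO(r^2)$. Its norm is $o(n)$. Given the exploration, the exploitation time has variance $\cO(nr^2)$ and mean at most
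\[
\sum_{j\in B}s_j(\widehat y_j)\le\sum_{j\in B}s_j(y_j)+2\Delta.
\]
The triangle inequality and \eqref{eq:serve} finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stable}(a)}

Treat each idle round as an empty batch with $S=1$. A nonempty batch consists of $n$ consecutive jobs. Let $e$ be its last job and $U=\min\{W_e,n/\mu_0\}$. The recursion for $W_j$ and the bound $\mu_j(y_j)\ge\mu_0$ give $\sum_{j\in B}1/\mu_j(y_j)\le n/\tau+U$. Since $W_j\le W_{j-1}+1/\mu_0$ and $n\ge\mu_0U$, we also have
\[
\sum_{j\in B}W_j\ge\sum_{i=0}^{n-1}(U-i/\mu_0)^+\ge\mu_0U^2/2.
\]

The service of a batch ignores new arrivals. Given $S$, the next batch size $n'$ is therefore $\mathrm{Bin}(S,\lambda)$. Let $\rho=\lambda/\tau<1$. Conditionally on the past, Lemma~\ref{lem:clear} yields
\[
\E[(n')^2]\le\lambda^2\|S\|_2^2+\|S\|_2\le(\rho n+U+o(n))^2+\cO(n)\le\rho n^2+C\sum_{j\in B}W_j+C,
\]
where we used $\rho^2<\rho$. The final bound also holds for empty batches.

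Let $X$ be the expected sum of $n^2$ over the batches that start by round $T$. It is finite, and the first batch is empty. There are at most $T$ such batches, and they are disjoint subsets of $[T]$. Summing the last display gives
\[
X\le\rho X+C\sum_{j\le T}W_j+CT,
\]
so $X=\cO(T)$. The sum of $Q(t)$ over a batch is at most $S(n+S)$, whose conditional mean is $\cO(n^2+1)$. Therefore $\sum_{t\le T}\E[Q(t)]=\cO(T)$.\qed

\subsection{Proofs of Theorem~\ref{thm:stable}(b) and Remark~\ref{rem:hol}}

Draw a uniformly random branch of the growing tree, and let $T_i=2^{2^i}$. List the triples of its nodes at depths $T_1,T_2,\dots$, and create one job for each triple. The server selected by the branch has rate $\tau$, and all others have rate zero. Assumption~\ref{ass:job} holds on every branch.

Fix $T=T_i$. No job from a depth beyond $T_i$ arrives by round $T$, and only $o(T)$ jobs come from smaller depths. Within these rounds, the bit of a job at depth $T_i$ is independent of the history until that job is first attempted. So its first attempt has rate zero with conditional probability at least $1/2$. If $M$ is the expected number of departures by round $T$, it follows that $M\le\tau\big(T-(M-o(T))/2\big)$. Averaged over the branch,
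\[
\frac{\E[Q(T+1)]}T\ge\lambda-\frac{2\tau}{2+\tau}-o(1)=\frac{\lambda\tau-2\eps}{2+\tau}-o(1)\ge\frac{\lambda^2}6-o(1).
\]
Since $Q(T+1)/T\le1$, the reverse Fatou lemma gives a branch with $\limsup_T\E[Q(T)]/T\ge\lambda^2/6$. By \eqref{eq:area} and Jensen's inequality, $\Qbar=\infty$ on that branch.

For Remark~\ref{rem:hol}, use a tree of width one, with one job for each node of the branch. The scheduler sees no later context before a job's first attempt, so the same calculation applies.\qed

\section{Proofs for Section~\ref{sec:law}}\label{app:law}

\subsection{Proof of Lemma~\ref{lem:score}}

Let $c^*$ be the candidate in Lemma~\ref{lem:cand}(ii). It has $N_{c^*}=v$. We compare the scheduler with $c^*$, and then $c^*$ with $y$.

\para{Comparison with $c^*$}
This is the usual analysis of exponential weights, applied to the non-idle rounds. Put
\[
\Phi_t(\eta)=\frac1\eta\log\sum_c2^{-c}\exp\Big(\eta\sum_{s\le t}\ip{w_s^c}{g_s}\Big).
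\]
By Jensen's inequality, $\Phi_t$ is nondecreasing in $\eta$. By Lemma~\ref{lem:target}, the numbers $\ip{w_t^c}{g_t}$ lie in an interval of length $KQ(t)$ and have mean $Z_t$ under $p_t$. Hoeffding's lemma gives
\[
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\le Z_t+\eta_tK^2Q(t)^2/8.
\]
Since $\eta_t$ is nonincreasing, these inequalities telescope. We have $\Phi_T(\eta_T)\ge\sum_{t\le T}\ip{w_t^{c^*}}{g_t}-c^*/\eta_T$ and $\sum_{t\le T}\eta_tK^2Q(t)^2\le2/\eta_T$. Using \eqref{eq:area} in the last step,
\begin{equation}\label{eq:meta}
\sum_{t\le T}\big(\ip{w_t^{c^*}}{g_t}-Z_t\big)\le(c^*+1)K\Big(\sum_{t\le T}Q(t)^2\Big)^{1/2}\le2(c^*+1)KF_T^{3/4}.
\end{equation}

\para{Comparison with $y$}
Let $n_1,n_2,\dots$ be the sizes of the sweeps that start by round $T$. During sweep $s$ we have $Q(t)\le2n_s$, so the scale $G=2Kn_s$ is valid. A complete sweep lasts $n_s$ rounds and contributes at least $n_s^2/2$ to $F_T$. The last sweep has $n_s\le T$ and, by \eqref{eq:area}, $n_s^2\le2F_T$. Thus $\sum_sn_s\le2T$ and $\sum_sn_s^2\le4F_T$. By Cauchy--Schwarz, $\sum_sn_s^{3/2}\le\sqrt{8TF_T}$.

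Let $I$ be the number of sweeps that start when fewer than $j_{c^*}$ jobs have arrived. Then $\E[I]\le j_{c^*}/\lambda$. Each of these has size less than $j_{c^*}$, so the forecaster's regret against $y$ in it is at most $2Kj_{c^*}^2$. Lemma~\ref{lem:forecast} applies to all other sweeps, including an incomplete one. Hence
\begin{equation}\label{eq:base}
\sum_{t\le T}\big(g_t(y_{j(t)})-\ip{w_t^{c^*}}{g_t}\big)\le2C_0K\sqrt{v\log K}\sum_sn_s^{3/2}+2Kj_{c^*}^2I\le\sqrt{\Lambda TF_T}+2Kj_{c^*}^2I.
\end{equation}
By Assumption~\ref{ass:job} and Lemma~\ref{lem:target}, $\E[g_t(y_{j(t)})]\ge0$. Adding \eqref{eq:meta} and \eqref{eq:base}, taking expectations, and applying Jensen's inequality proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}

The bound on $\eps$ gives $n\ge m\ge8$ and $\tau\le2\lambda$. It also gives $p(1-p)\ge\sigma^2/2$ for both rates $p\in\{\tau,\tau-32\eps\}$. The KL divergence between the two Bernoulli laws, in either direction, is therefore at most $2^{11}\eps^2/\sigma^2$.

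Let $t_i$ be the round in which the last job of phase $i$ arrives. An attempt on a job of phase $i$ is \emph{early} if it occurs by round $t_i$. Let $L_i$ be the number of jobs of phase $i$ still waiting after round $t_i$.

\para{Early service is often wrong}
Fix a cell $(i,l)$. Condition on all arrival indicators and on all bits except $b_{i,l}$. Let $u=\lceil m/\tau\rceil\le2m/\tau$. Stop the history at round $t_i$ or at the $u$th attempt on the cell, whichever comes first. The contexts in this history do not depend on $b_{i,l}$, and only the rates of this cell do. By the chain rule, the two laws $\P_0,\P_1$ of the stopped history have divergence at most $2^{11}u\eps^2/\sigma^2\le2^{-7}$. By Pinsker's inequality, their total variation distance is at most $1/16$.

Let $M\le u$ count the attempts on the cell in the stopped history. Among these, let $M^0$ count the attempts that use $k^0_{i,l}$, and let $X_{i,l}$ count the wrong ones. Then $X_{i,l}=M-M^0$ under $\P_0$, and $X_{i,l}\ge M^0$ under $\P_1$. So $\E_0[X_{i,l}]+\E_1[X_{i,l}]\ge\E_0[M]-u/16$. By symmetry, the same holds with $\E_1[M]$ on the right. Averaging over the bit gives
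\[
\E[X_{i,l}]\ge\tfrac12\E[M]-m/(16\tau).
\]
The number $S_{i,l}$ of early departures from the cell is at most the number of successes in these $M$ attempts plus $m\ind{M=u}$. Since $m\ind{M=u}\le\tau M$, we get $\E[S_{i,l}]\le2\tau\E[M]$. Therefore $4\tau\E[X_{i,l}]\ge\E[S_{i,l}]-m/4$.

We have $\sum_lS_{i,l}=n-L_i$. Also $L_i\le n/4+\frac{16}n\binom{L_i}2$, because $L_i>n/4$ implies $L_i-1\ge n/8$. Conditionally on the arrival indicators, we conclude that
\begin{equation}\label{eq:phase}
4\tau\,\E\Big[\sum_lX_{i,l}\Big]\ge\frac n2-\frac{16}n\,\E\binom{L_i}2.
\end{equation}

\para{Wrong attempts use up the slack}
Fix a window $\mathcal W=\{T-\ell,\dots,T-1\}$ with $\ell<T$. Let $X$ count the wrong attempts in $\mathcal W$, and put $\Sigma=\sum_{t\in\mathcal W}\E[\min\{Q(t)/n,1\}]$. Consider the phases that arrive entirely within $\mathcal W$. Their expected number is at least $(\lambda\ell-2n)/n$.

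When the $a$th of the $L_i$ remaining jobs of a phase arrives, the previous $a-1$ are waiting. So the sum of $\binom{L_i}2$ over these phases is at most $\sum_{t\in\mathcal W}A(t)\min\{Q(t),n\}$, which has mean $\lambda n\Sigma$. Summing \eqref{eq:phase} and using $\tau\le2\lambda$ gives
\[
8\lambda\E[X]\ge\lambda\ell/2-n-16\lambda\Sigma.
\]
The expected number of departures in $\mathcal W$ is at most $\tau\ell-32\eps\E[X]$. Hence $\E[Q(T)]\ge32\eps\E[X]-\eps\ell$. Eliminating $\E[X]$ yields
\begin{equation}\label{eq:window}
\Sigma\ge\frac\ell{64}-\frac n{16\lambda}-\frac{\E[Q(T)]}{64\eps}.
\end{equation}

\para{Proof of (i)}
Take $\ell=\lfloor n/(256\eps)\rfloor$, so that $n/(512\eps)\le\ell<T$. Write $q=\E[Q(T)]$. All rates are at most $\tau$, so $\E[Q(t)]\le q+\eps\ell$ for $t\in\mathcal W$. Thus $\Sigma\le q/(256\eps)+\ell/256$. Together with \eqref{eq:window} and $\eps/\lambda\le2^{-15}$, this gives
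\[
q\ge\frac{3\eps\ell}5-\frac{16\eps n}{5\lambda}\ge\frac n{1000}.
\]

\para{Proof of (ii)}
Write $\E_b$ and $\Qbar(b)$ for the quantities on branch $b$. We may assume $\Qbar(b)<\infty$ for all $b$. Then \eqref{eq:area} gives $\E_b[Q(T)]/T\to0$ for each $b$. By bounded convergence, $\E[Q(T)]/T\to0$. Apply \eqref{eq:window} with $\ell=T-1$. The reverse Fatou lemma gives
\[
\frac1{64}\le\E\Big[\limsup_T\frac1T\sum_{t<T}\E_b[\min\{Q(t)/n,1\}]\Big]\le\frac{\E[\Qbar(b)]}n.
\]
Hence some branch has $\Qbar(b)\ge n/64$.\qed

\subsection{Proof of Theorem~\ref{thm:law}}

\para{Upper bound}
Assume $v<\infty$. We have $\E[(A(t)-D(t))^2]=\lambda+(1-2\lambda)\E[D(t)]$ and $\sum_{t\le T}\E[D(t)]=\lambda T-\E[Q(T+1)]$. So
\[
\sum_{t\le T}\E[(A(t)-D(t))^2]\le2\sigma^2T+\E[Q(T+1)].
\]
Sum the identity $Q(t+1)^2-Q(t)^2=2Q(t)(A(t)-D(t))+(A(t)-D(t))^2$. Since $Q(t)(\lambda-D(t))=-\eps Q(t)-Z_t$, we obtain
\[
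0\le\E[Q(T+1)^2-Q(T+1)]\le2\sigma^2T-2\eps\E[F_T]-2\E\Big[\sum_{t\le T}Z_t\Big].
\]
Let $q_T=\E[F_T]/T$. Lemma~\ref{lem:score} gives
\[
\eps q_T\le\sigma^2+\sqrt{\Lambda q_T}+C'\big(q_T^{3/4}T^{-1/4}+T^{-1}\big).
\]
The right side is sublinear in $q_T$, so $(q_T)$ is bounded. Letting $T\to\infty$ removes the term with $C'$ and leaves $\eps\Qbar\le\sigma^2+(\Lambda\Qbar)^{1/2}$. Thus $\Qbar^{1/2}\le\sqrt\Lambda/\eps+\sigma/\sqrt\eps$. Substituting back,
\[
\Qbar\le\frac{\sigma^2}\eps+\frac{\Lambda+\sigma\sqrt{\Lambda\eps}}{\eps^2}\le\frac{\sigma^2}\eps+\frac{2\Lambda}{\eps^2},
\]
because either $\Lambda=0$ or $\Lambda\ge1$.

\para{Lower bound}
For $v=0$, use an instance in which every rate equals $\tau$. For $1\le v<\infty$, Lemma~\ref{lem:lower}(ii) gives $V\ge2^{-26}v\lambda\sigma^2/\eps^2$. If $\eps\le c_0\sigma^2$, then $\sigma^2/\eps\le c_0\lambda\sigma^2/\eps^2$. So $c_0=2^{-27}$ suffices. For $v=\infty$, apply the same bound to trees of arbitrarily large width.\qed

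\section{Regret analyses}\label{app:regret}

\subsection{Proof of Theorem~\ref{thm:anytime}}

Here $C$ denotes absolute constants. Let $n^*=\beta^2/\eps^2$, and call a sweep \emph{long} if its size is at least $n^*$.

\para{One long sweep}
Consider a long sweep of size $n$, and let $n'$ be the queue length after it. Let $M$ be the sum of $g_t(y_{j(t)})$ over the sweep. Its terms lie in $[-2K,2K]$. Since $\beta/\sqrt n\le\eps$, they have nonnegative conditional means by Lemma~\ref{lem:target}. Lemma~\ref{lem:forecast} gives
\[
n-n'-\beta\sqrt n=\sum_tZ_t\ge M-\beta\sqrt n/2.
\]
Put $\zeta=\sqrt n/\beta$ and $\zeta'=\sqrt{n'}/\beta$. By concavity,
\[
\zeta'-\zeta\le\frac{n'-n}{2\beta\sqrt n}\le-\frac14-\frac M{2\beta\sqrt n}.
\]
Conditionally on the past, Hoeffding's lemma and $\beta\ge8K$ yield
\begin{equation}\label{eq:contract}
\E[e^{4\zeta'}]\le e^{4\zeta}\exp(-1+8K^2/\beta^2)\le\tfrac12e^{4\zeta}.
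\end{equation}

\para{One excursion}
An \emph{excursion} is a maximal run of consecutive long sweeps. Condition on the past at its start. Let $J$ be its number of sweeps, let $\zeta_1,\zeta_2,\dots$ be their values of $\zeta$, and let $H=\sup_{s\le J}\zeta_s$. A sweep at most doubles the queue, so $\zeta_1\le\sqrt2/\eps$. Iterating \eqref{eq:contract} gives $\E[e^{4\zeta_s}\ind{J\ge s}]\le2^{1-s}e^{6/\eps}$. Consequently,
\[
\P(J\ge s)\le2^{1-s}e^{6/\eps},\qquad\P(H\ge a)\le2e^{6/\eps-4a}\le2e^{-a}\quad\text{for }a\ge2/\eps.
\]
So $\E[J^6]\le C\eps^{-6}$ and $\E[H^{12}\ind{H\ge2/\eps}]\le Ce^{-1/\eps}$. Define $X=JH^2\ind{H\ge2/\eps}$. By Cauchy--Schwarz, $\E[X^3]\le C\eps^{-3}e^{-1/(2\eps)}\le C$.

\para{A fixed time}
Suppose $Q(T)>8n^*$. Then $T$ lies in a sweep of size greater than $4n^*$, so its excursion has $H\ge2/\eps$ and $X\ge1$. This excursion lasts at most $J\beta^2H^2\le n^*X$ rounds, and $Q(T)\le2n^*X$.

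Excursions start at least $n^*$ rounds apart. For each $i\ge0$, at most one therefore starts in $(T-(i+1)n^*,\,T-in^*]$. Let $X_i$ be its value of $X$, or zero if there is none. If it contains $T$ and $Q(T)>8n^*$, then $X_i\ge\max\{i,1\}$. Hence
\[
\E[Q(T)]\le8n^*+2n^*\sum_{i\ge0}\frac{\E[X_i^3]}{\max\{i,1\}^2}\le Cn^*.
\]
The proof used only that the contexts and the labels $y_j$ of a sweep are fixed at its start, together with the conditional mean bound. It therefore covers adaptive contexts and rates.\qed

\subsection{Proof of Corollary~\ref{cor:logistic}}

\para{Upper bound}
Let $\cH_{\rm lin}$ consist of the \emph{linear routers} $x\mapsto\argmax_kx^\top\theta_k$, with ties broken toward the smallest index. Every logistic instance satisfies Assumption~\ref{ass:job} for this class. Suppose all patterns of a node are realized, and order its servers so that $k_l^0<k_l^1$. The linear functional $\theta\mapsto x_l^\top(\theta_{k_l^0}-\theta_{k_l^1})$ on $\R^{Kd}$ is nonnegative when $k_l^0$ is selected and negative when $k_l^1$ is selected. These functionals are thus shattered by homogeneous halfspaces, whose VC dimension is $Kd$. So $N\le Kd$, and Theorem~\ref{thm:anytime} applies.

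\para{Lower bound}
We approximate the instance of Lemma~\ref{lem:lower} with width $d-2$ and slack $2\eps$. Write its two rates as $\sig(\alpha\pm\gamma)$ with $\gamma>0$. Encode the branch by signs $s_{i,l}$, where $+1$ selects server $1$ and $-1$ selects server $2$. For $\omega\in(0,1/2)$, define $a\in\R^{d-2}$ by $a_l=\sum_{i\ge1}\omega^is_{i,l}$. With $e_l$ the $l$th unit vector of $\R^{d-2}$, set
\begin{gather*}
x_{i,l}=\Big(\gamma\omega^{-i}e_l,\ -\gamma\omega^{-i}\sum_{i'<i}\omega^{i'}s_{i',l},\ 1\Big),\\
\theta_1=(a,1,\alpha),\qquad\theta_2=(-a,-1,\alpha),\qquad\theta_k=(0,0,\alpha-\gamma)\quad\text{for }k\ge3.
\end{gather*}
The contexts of phase $i$ depend only on the signs of earlier phases. This is the only property of the contexts used in Lemma~\ref{lem:lower}(i). Moreover, $x_{i,l}^\top\theta_1$ and $x_{i,l}^\top\theta_2$ are within $2\gamma\omega$ of $\alpha+\gamma s_{i,l}$ and $\alpha-\gamma s_{i,l}$, respectively.

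Choose $\omega$ so small that every logistic rate is within $\min\{\eps,T^{-2}\}$ of the rate in Lemma~\ref{lem:lower}. The logistic instance then has slack at least $\eps$. Only the first $T$ phases matter, so replace all later jobs by copies of the first job. Divide the contexts by a common constant, independent of the branch, so that they lie in the unit ball. Multiply the parameters by the same constant.

Couple the runs with the exact rates and the logistic rates on these contexts. They differ before round $T$ with probability at most $1/T$, so their values of $\E[Q(T)]$ differ by at most one. By Lemma~\ref{lem:lower}(i) and \eqref{eq:regret}, some branch has
\[
R_T\ge2^{-32}(d-2)\frac{\lambda\sigma^2}{\eps^2}-1-\frac{\sigma^2}\eps.
\]
If $\eps\le c_1\sigma^2$, the last two terms total at most $(c_1^2+c_1)\lambda\sigma^2/\eps^2$. Since $d-2\ge d/3$, a small enough $c_1$ gives the claim.\qed

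\section{Auxiliary lemmas}

\begin{lemma}[\citealp{haussler1995}]\label{lem:sauer}
If $Y\subseteq[K]^n$ has Natarajan dimension at most $N$, then $|Y|\le\sum_{i\le N}\binom ni\binom K2^i$. For $1\le N\le n$, this is at most $(enK^2/N)^N$.
\end{lemma}

\begin{lemma}[\citealp{gale1953}]\label{lem:gs}
Consider an infinite two-player game of perfect information, with moves from arbitrary sets. If every win of Player II is decided after finitely many moves, then one of the players has a winning strategy.
\end{lemma}

\begin{lemma}[Dudley and Bernstein; Theorems 8.1.3 and 2.8.1 of \citealp{vershynin2018}]\label{lem:conc}
There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[(i)] Let $\xi$ be a vector of independent uniform signs, and let $P\subset\R^m$ be finite, with Euclidean covering numbers $\mathcal N(s)$. Then $\E\max_{a\in P}\ip\xi a\le C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$.
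\item[(ii)] If $X_1,\dots,X_n$ are independent with subexponential norms at most $L$, then for all $s>0$,
\[
\P\Big(\Big|\sum_i(X_i-\E[X_i])\Big|\ge s\Big)\le2\exp\Big(-\frac1C\min\Big\{\frac{s^2}{nL^2},\frac sL\Big\}\Big).
\]
\end{itemize}
\end{lemma}

\section{Discussions}\label{app:disc}

\para{All four cases occur}
A finite class has $v=0$. The class of all decision trees on $\R$ realizes every labeling of every finite set, so it has a growing tree.

Linear routers in dimension $d\ge2$ have $d-1\le v\le Kd$. The lower bound is the halfspace example of \citet{bousquet2023}. Explicitly, for $l\le d-1$, take contexts that are positive multiples of $(e_l,-\sum_{i'<i}3^{-i'}s_{i',l})$. Set $a_l=\sum_i3^{-i}s_{i,l}$, $\theta_1=(a,1)$, and $\theta_k=0$ for $k\ge2$. This router selects server $1$ if $s_{i,l}=1$ and server $2$ otherwise.

For the remaining case, let $\cX$ be the disjoint union of the spaces $\R^d$. Let each rule be a linear router on one of them and equal to $1$ elsewhere. Then $v=\infty$. The root of any tree has a pattern that selects a server other than $1$, which fixes $d$. All nodes below that pattern have width at most $Kd$, so there is no growing tree.

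\para{Realizable sequences and fixed rules}
For general classes, our lower bounds use sequences that are realizable on every finite prefix. Such a sequence comes from a single rule whenever $\cH$ is closed in the product topology. In the linear example above, every branch comes from a single router. Thus a long-run queue of order $d/\eps^2$ is necessary even when one fixed linear router has slack $\eps$ on every job.

\para{Scope of the results}
The schedulers are information-theoretic constructions, and we make no claim about their running time. CQB-Sweep uses the target $\lambda+\eps$, while CQB-Gate and CQB-Sweep$_0$ do not. Under capacity slack we characterize stability, but the sharp queue length law is proved only under job-wise slack. The hard instances in Corollary~\ref{cor:logistic} have parameter norms that grow with $T$. They do not rule out decaying regret under a fixed norm bound.

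\end{document}
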